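# Robust Regression When Outliers Come in Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression with $n$ time-ordered observations and $k$ regressors is contaminated in stretches of lengths $\ell_1,\dots,\ell_B$, at unknown dates and with arbitrary values. We determine the minimax error, up to constants, for every list of lengths. The assumptions are normal errors, a non-degenerate fixed design with an intercept, small $k/n$, and a contaminated share of at most $1/2-\delta$. The rate is $\sqrt{k/n}+\Gamma/n$, where $\Gamma$ is $\sum_h\sqrt{\ell_h}$ times an explicit factor that measures how many time scales are present. For fixed $k$, root-$n$ estimation therefore survives a break covering any fixed share below one half, together with $\sqrt n$ scattered outliers. With IID observations, no estimator that ignores the time order is then uniformly consistent. The rate is attained by refining least trimmed squares with a multiscale sign test. When the lengths are unknown, the upper bound holds with $k+\log n$ in place of $k$. It holds with $k\log n$ in dynamic regressions whose design is non-degenerate and polynomially bounded. No fast algorithm is given.

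## 1 Introduction

Robust statistics measures contamination by counting outliers. If $m$ out of $n$ observations can be replaced, an error of order $m/n$ is unavoidable, so a fixed share of outliers rules out consistency. This goes back to Huber (1964). For a normal regression with $k$ regressors the minimax rate is $\sqrt{k/n}+m/n$, see Gao (2020).

Economic data are seldom spoiled at scattered dates only. A sample may contain a few recording errors, several strikes, and one long period under a different regime. Doornik (2011), in proposing efficient least trimmed squares (ELTS), spreads the contamination randomly over the sample. He remarks, however, that clusters are common in time series. He also notes that impulse-indicator saturation (IIS, see Johansen and Nielsen, 2009) should benefit from clustering, although it lacks the robustness of ELTS. This raises the question of how much clustering is worth, and whether a high-breakdown estimator can collect the whole gain.

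We answer both parts. Call a contaminated stretch a *burst*. Let $N_j$ be the number of bursts with length in $[2^j,2^{j+1})$, and put $w_j=2^{j/2}N_j$. Writing $w_{(1)}\ge w_{(2)}\ge\dots$ for the ordered values, define

$$
\Gamma=\sum_{r\ge1}w_{(r)}\sqrt{\log(er)}.\tag{1}
$$

Under the conditions listed in the abstract, the minimax error is of order

$$
\sqrt{k/n}+\Gamma/n.\tag{2}
$$

Scattered outliers have $\Gamma=m$, which is the classical case. When all bursts have similar length, a burst of length $\ell$ does the damage of $\sqrt\ell$ isolated outliers. But the damage is not additive over time scales: bursts of different lengths can hide each other. If $R$ scales are equally represented, the error is multiplied by a factor of order $\sqrt{\log(eR)}$.

The model for the clean data is

$$
y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,
$$

with $n\times k$ design matrix $X$, which is fixed unless stated otherwise. We observe $(x_i^*,y_i^*)$, equal to $(x_i,y_i)$ outside $B$ intervals of lengths $\ell_1,\dots,\ell_B$. The intervals may overlap, and $m=\sum_h\ell_h$. Their positions and the values inside them, including the regressors, may depend on the whole clean sample and on further randomness.

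Errors are measured by $\|v\|_X=|Xv|/\sqrt n$, where $|\cdot|$ is the Euclidean norm. We set $\operatorname{sgn}(0)=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. All proofs are in the Appendix.

## 2 Bursts and existing estimators

Patches of outliers have long been studied in time series, see Martin and Yohai (1986) for influence functions and Bruce and Martin (1989) for diagnostics. Bai and Perron (1998) and Fisch, Eckley and Fearnhead (2022) locate breaks and anomalous segments that follow a specified model. Another literature improves on Huber's bound by restricting how the outlying values are generated, for example d'Orsi, Novikov and Steurer (2021) and Diakonikolas, Iakovidis, Kane and Liu (2026). Here the values are unrestricted, and only their timing has structure.

### 2.1 Estimators that ignore the order

Least trimmed squares (LTS, Rousseeuw, 1984), ELTS, and the MM and $\tau$ estimators are unchanged when the observations are permuted. In the worst case, such estimators gain nothing in rate from clustering.

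**Proposition 1.** *Let the $x_i$ be IID and include an intercept, and let the errors be $\mathrm{IIN}[0,\sigma^2]$ and independent of $X$. For every permutation-invariant estimator $T$ and $1\le m\le n$, there are $\beta$ and a contamination of the responses in one burst of length $m$ such that*

$$
P\{\|T-\beta\|_X\ge\sigma m/(8n)\}\ge1/4.
$$

### 2.2 Block methods

The closest earlier results concern data that arrive in known batches of one size $b$, of which a share $p$ is corrupt. Qiao and Valiant (2018) find the contamination error $p/\sqrt b$ for discrete distributions. Das, Jain, Kong and Sen (2023) study regression with batches. Aliakbarpour, Braverman, Liu and Yin (2026) estimate a mean when there is also corruption inside the good batches. Median-of-means estimators likewise tolerate corrupt blocks, see Lecué and Lerasle (2020).

Cutting a time series into equal blocks gives the right answer when all bursts have about the same length. With mixed lengths it can be far off. Take one break of length $n/4$ and $\sqrt n$ isolated outliers. The share of corrupt blocks is then about $1/4+b/\sqrt n$, so $b$ cannot exceed order $\sqrt n$. The bound $p/\sqrt b$ is at best of order $n^{-1/4}$, whereas (2) is of order $n^{-1/2}$ for fixed $k$.

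## 3 Improving on LTS by using the time order

Fix $0<\delta<1/2$ and $0<\lambda\le1$. We use the following conditions.

**C1.** $m\le(1/2-\delta)n$.

**C2.** $X$ has rank $k$, and for each $v\ne0$ at most $\delta n/16$ rows have $|x_i'v|<\lambda\|v\|_X$.

**C3.** The errors are independent with median zero. For some $\sigma>0$, each has a density that is at most $1/(2\lambda\sigma)$ everywhere, and at least $\lambda/(2\sigma)$ between its $\delta/8$ and $1-\delta/8$ quantiles.

C2 is a quantitative form of general position, imposed on the clean design only. For small $\lambda$ it holds for a polynomial trend of fixed degree when $n$ is large. It also holds with high probability for an intercept and IID normal regressors when $k/n$ is small. It excludes regressors that vanish on much of the sample. C3 allows skewness, heavy tails and bounded heteroscedasticity. Normal errors with variance $\sigma^2$ satisfy it when $\lambda$ is small enough in terms of $\delta$.

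### 3.1 A multiscale procedure

A *block of level $j$* is an interval $\{(h-1)2^j+1,\dots,h2^j\}$ contained in $\{1,\dots,n\}$. Write $\mathcal D_j$ for the set of these blocks, $0\le j\le\log_2n$.

The procedure uses a finite family $\mathcal K$ of vectors $K=(K_j)$ of critical values, with one entry per level. A list of intervals with weights $w=(w_j)$, as defined above (1), has

$$
\operatorname{cost}(w)=\min_{K\in\mathcal K}\sum_jK_jw_j.
$$

We require, for all $K\in\mathcal K$ and all non-negative $w,\tilde w$:

$$
K_j\ge1,\qquad\sum_je^{-2K_j^2}\le1,\qquad\operatorname{cost}(w+\tilde w)\le2\{\operatorname{cost}(w)+\operatorname{cost}(\tilde w)\}.\tag{3}
$$

The last requirement is automatic when $\mathcal K$ has one element. Put $M=4/\delta$ and $L=6\delta^{-3/2}\lambda^{-2}$.

**A1.** Let $H=\lfloor(n+k+1)/2\rfloor$, and let $nQ(b)^2$ be the sum of the $H$ smallest values of $(y_i^*-x_i^{*\prime}b)^2$. Run LTS to obtain $Q_0=\min_bQ(b)$. The *candidates* are all $b$ with $Q(b)\le LQ_0$.

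**A2.** Given a candidate $b$, a direction $a\ne0$, and a list of *excused* intervals, form the signs

$$
\xi_i=\operatorname{sgn}(x_i^{*\prime}a)\operatorname{sgn}(y_i^*-x_i^{*\prime}b),
$$

except that $\xi_i=-1$ on the excused intervals.

**A3.** Given $K\in\mathcal K$, add up the signs, clipping at every level. Start from $\Phi_{\{i\}}(\xi)=\xi_i$. For a block $I$ of level $j\ge1$ with halves $I_1,I_2$, let $\Phi_I(\xi)$ be $\Phi_{I_1}(\xi)+\Phi_{I_2}(\xi)$ clipped to

$$
[-10MK_j2^{j/2},\ 10MK_j2^{j/2}].
$$

A block $I$ of level $J$ *objects* if $\Phi_I(\xi)>M2^{J/2}$.

**A4.** Candidate $b$ *passes level $J$* if there is a list of excused intervals such that:

- its total length is at most $(1/2-\delta)n$;
- its cost is at most $\delta n2^{-J/2}/200$;
- for every $a$ and $K$, at most $\delta n2^{-J}/2$ blocks of level $J$ object.

**A5.** The estimate $\hat\beta$ is any candidate that passes levels $0,\dots,J$ for the largest possible $J$.

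No block of level zero can object, so $\hat\beta$ exists. We call it multiscale LTS. The set of solutions is equivariant under regression, affine and positive scale transformations.

An error of size $2^{-J/2}$ in $b$ becomes visible in blocks of length $2^J$. Longer bursts spoil only their own share of these blocks. A shorter burst, of length about $2^j$, is clipped at its own level, and so moves the sums by only a multiple of $K_j2^{j/2}$. The summability condition in (3) ensures that the repeated clipping does not remove the signal.

The products of signs in A2 are those of regression depth (Rousseeuw and Hubert, 1999). Multiscale sign tests, without nested clipping, are used by Dümbgen and Johns (2004). Step A5 is in the spirit of Lepski (1990).

### 3.2 The error of multiscale LTS

**Theorem 1.** *Assume C1–C3 and (3). There are $c,C$, depending only on $\delta$ and $\lambda$, such that the following holds. If $u\ge1$ and $d=k+\log|\mathcal K|+u\le cn$, then with probability at least $1-e^{-u}$,*

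$$
\|\hat\beta-\beta\|_X\le C\sigma\left\{\sqrt{\frac dn}+\frac{\operatorname{cost}(w)}n\right\}\tag{4}
$$

*simultaneously for all contaminations with lengths $\ell_1,\dots,\ell_B$.*

Three choices of $\mathcal K$ are of interest. They are verified in §A.1.

(a) *Known lengths.* Use the single vector $K_j^2=\log(er_j)$, where $r_j$ is the rank of $w_j$ in decreasing order, with ties broken arbitrarily. Then $\operatorname{cost}(w)=\Gamma$ and $d=k+u$.

(b) *Unknown lengths.* Use all vectors $K_j^2=\log(e2^{\lceil\log_2r_j\rceil})$, where $(r_j)$ runs over the rankings of the levels. Then $\operatorname{cost}(w)\le\sqrt2\,\Gamma$ and $d\le k+4\log(2n)+u$.

(c) *Unknown lengths, one vector.* Use $K_j^2=\log(e(j+1))$. Then $\operatorname{cost}(w)\le C\sum_h\sqrt{\ell_h\log\log(16\ell_h)}$ and $d=k+u$.

### 3.3 Returning to OLS on clean data

The estimate can be made to equal OLS under normality with a pre-specified probability. The device is close to that of Maronna and Yohai (2015).

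**A6.** Replace $\hat\beta$ by the full-sample OLS estimate if $|X^*(\hat\beta_{\rm OLS}-\hat\beta)|\le C_0Q_0\sqrt d$.

**Proposition 2.** *Under the conditions of Theorem 1, there is $C_0=C_0(\delta,\lambda)$ such that (4) remains valid after A6, with a larger $C$. If there is no contamination and the errors are $\mathrm{IIN}[0,\sigma^2]$, the result of A6 equals OLS with probability at least $1-2e^{-u}$.*

## 4 The minimax rate

The weights in (1) might look like an artefact of the procedure. The next result shows that no estimator avoids them.

**Theorem 2.** *Let $X$ have rank $k$ and include an intercept, and let the errors be $\mathrm{IIN}[0,\sigma^2]$. Take any list of lengths with $m\le n$, and any estimator $T$, which may use $X$, $\sigma$ and the list. Then there are $\beta$ and a contamination of the responses alone such that*

$$
P\left\{\|T-\beta\|_X\ge c\sigma\left(\sqrt{k/n}+\Gamma/n\right)\right\}\ge1/4,
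$$

*where $c$ is an absolute constant.*

The proof turns a normal sample into a normal sample with a different mean by redrawing blocks. The most effective redraw replaces a block with a very negative sum by one with a very positive sum. Done at a single level, this leaves a visible trace in the tails of the block sums. Done at many levels, the effects on the mean add up, while the traces are nearly orthogonal. What remains of the traces is small enough to be erased using the longer bursts.

Define the *minimax error* as the infimum of the radii that some estimator guarantees with probability $4/5$, over all $\beta$ and all contaminations with the given lengths. Combining Theorem 2 with Theorem 1, using choice (a) and $u=2$, gives the main result.

**Corollary 1.** *Assume C1, C2, an intercept, $\mathrm{IIN}[0,\sigma^2]$ errors and $k\le cn$. The minimax error lies between two constant multiples of $\sigma(\sqrt{k/n}+\Gamma/n)$. All constants depend only on $\delta$ and $\lambda$.*

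Choice (b) attains this rate without knowing the lengths whenever $k\ge\log n$ or $\Gamma\ge\sqrt{n\log n}$.

Table 1 gives examples. In general $B\le\Gamma\le C\sqrt{mB}$. So, for fixed $k$ in the setting of Corollary 1, uniformly consistent estimation is possible if and only if the number of bursts is $o(n)$. Root-$n$ estimation is possible if and only if $\Gamma=O(\sqrt n)$.

**Table 1:** Order of the contamination term in the minimax error.

| Contamination | $\Gamma/n$ |
|---|---|
| $m$ isolated outliers | $m/n$ |
| $B$ bursts of length $\ell$ | $B\sqrt\ell/n$ |
| One break of length $0.3n$ and $\sqrt n$ isolated outliers | $n^{-1/2}$ |
| $R$ levels, each with $w_j=W/R$ | $W\sqrt{\log(eR)}/n$ |

One may prefer to charge each burst a price that depends on its own length only. The smallest valid price has the form of the law of the iterated logarithm.

**Corollary 2.** *Let $\pi(\ell)>0$, with $\pi(\ell)/\sqrt\ell$ non-decreasing. In the setting of Corollary 1, the minimax error is bounded by a fixed multiple of $\sigma\{\sqrt{k/n}+n^{-1}\sum_h\pi(\ell_h)\}$, for all sample sizes, designs and lists, if and only if*

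$$
\liminf_{\ell\to\infty}\frac{\pi(\ell)}{\sqrt{\ell\log\log\ell}}>0.
$$

*In that case choice (c) attains the bound for all lists.*

## 5 Dynamic regressions

An attraction of IIS is that its theory covers autoregressions. Products of signs keep their distribution under feedback from the errors to later regressors, as exploited by Campbell and Dufour (1995). This allows Theorem 1 to be extended at the cost of a logarithm.

Let $(\mathcal F_i)$ be a filtration for which $x_i$ is $\mathcal F_{i-1}$-measurable and $\epsilon_i$ is $\mathcal F_i$-measurable. Fix $q\ge1$. Let $\mathcal E$ be the event that C2 holds and all eigenvalues of $X'X/n$ lie in $[n^{-q},n^q]$. In A2–A4, restrict $a$ to a fixed $n^{-q-2}$-net $\mathcal A$ of the unit sphere with $|\mathcal A|\le(3n^{q+2})^k$. This gives up exact affine equivariance.

**Theorem 3.** *Assume C1 and (3). Suppose that the conditional distribution of each $\epsilon_i$ given $\mathcal F_{i-1}$ has median zero and satisfies the density bounds in C3. Let $u\ge1$ and $d=k\log n+\log|\mathcal K|+u\le cn$. Then the probability that $\mathcal E$ occurs and (4) fails is at most $e^{-u}$. The constants depend only on $\delta$, $\lambda$ and $q$.*

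In an autoregression of order $p$, a burst of $\ell$ wrongly recorded values spoils at most $\ell+p$ consecutive rows. Additive outliers are therefore covered.

As an example, fit a first-order autoregression with intercept to a driftless normal random walk. By Donsker's theorem, and because the Brownian occupation measure has no atoms, $P(\mathcal E)$ is arbitrarily close to one for $q=2$, small $\lambda$ and large $n$. With choice (b), the error in the autoregressive coefficient is then of order at most $\sqrt{\log n}/n+\Gamma/n^{3/2}$ with high probability, where $\Gamma$ refers to the spoiled rows. We do not claim a matching lower bound for dynamic models.

## 6 Conclusions

For time-ordered data, the number of outliers can greatly overstate the harm that they do. In the normal regression model of Corollary 1 the correct measure is $\Gamma$, which puts isolated outliers, patches and long breaks on one scale. With IID observations, estimators that ignore the order cannot attain the resulting gain. A refinement of LTS does attain it, for any contaminated share up to $1/2-\delta$, and can be made to return OLS on clean normal data with high probability.

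The results describe what is statistically possible. The procedure searches over candidates, directions and excused intervals, and its constants were chosen for the proofs. A fast version remains to be found. We have also not determined how far the logarithms in choice (b) and in Theorem 3 can be reduced.

## A Appendix

### A.1 Preliminaries

We use three standard results.

**T1.** If changing any one of $N$ independent variables changes $f$ by at most $\kappa$, then $\operatorname{Var}f\le N\kappa^2/4$ and $\log Ee^{t(f-Ef)}\le N\kappa^2t^2/8$. The second bound also holds for a sum of $N$ martingale differences, each with conditional range at most $\kappa$. See Boucheron, Lugosi and Massart (2013, Ch. 3 and 6).

**T2.** Let $\mathcal S\subset\{-1,1\}^n$ have Vapnik–Chervonenkis (VC) dimension $O(k)$, and let $h$ denote Hamming distance. Suppose that $\log Ee^{tZ_s}\le2t^2n$ and $\log Ee^{t(Z_s-Z_{\tilde s})}\le2t^2h(s,\tilde s)$ for all $t$ and all $s,\tilde s\in\mathcal S$. Then $\max_s|Z_s|\le C\sqrt{n(k+u)}$ with probability at least $1-e^{-u}$. This is Dudley's inequality combined with the VC covering bound, see Vershynin (2018, Theorems 8.1.6 and 8.3.18).

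**T3.** For $n$ independent points and a class of sets of VC dimension $O(k)$, the numbers of points in the sets are all within $C\sqrt{n(k+u)}$ of their expectations, with probability at least $1-e^{-u}$. This follows from T2 by symmetrization and T1.

Next we record some properties of $\Gamma$. By the rearrangement inequality,

$$
\Gamma(w)=\min_r\sum_jw_j\sqrt{\log(er_j)},\tag{5}
$$

where $r$ assigns distinct positive integers to the levels. If $r$ and $\tilde r$ are optimal for $w$ and $\tilde w$, the integers $\min(2r_j-1,2\tilde r_j)$ are distinct. Because $\log(2er)\le2\log(er)$,

$$
\Gamma(w+\tilde w)\le\sqrt2\{\Gamma(w)+\Gamma(\tilde w)\}.\tag{6}
$$

Clearly $\Gamma\ge B$. Let $j_0=\lfloor\log_2(m/B)\rfloor$. Then

$$
w_j\le\min(B2^{j/2},m2^{-j/2})\le\sqrt{2mB}\,2^{-|j-j_0|/2}.
$$

Taking $r_j\le2|j-j_0|+1$ in (5) gives $\Gamma\le C\sqrt{mB}$.

Choices (a)–(c) satisfy the first two parts of (3), since $\sum_r(er)^{-2}<1$. For (b) we have $\Gamma\le\operatorname{cost}\le\sqrt2\,\Gamma$, so (6) gives the third part.

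To count the vectors in (b), let $R=\lfloor\log_2n\rfloor+1$ be the number of levels. A vector is determined by the nested sets $\{j:r_j\le2^g\}$ for $g\le\lceil\log_2R\rceil$. Choose each as a subset of the next. This gives at most $\prod_g2^{2^g}\le2^{4R}\le(2n)^4$ possibilities.

### A.2 Clipped sums

By induction on the level, $\Phi_I$ is odd, is non-decreasing in each coordinate, and satisfies

$$
|\Phi_I(\xi)-\Phi_I(\tilde\xi)|\le\sum_{i\in I}|\xi_i-\tilde\xi_i|.
$$

**Lemma 1.** *Take a list of intervals with total length $m$ and weights $w$, and put $V=\sum_jK_jw_j$. Call an interval short if its length is below $2^{J+1}$, and long otherwise. If two sign vectors differ only on short intervals, then*

$$
\sum_{I\in\mathcal D_J}|\Phi_I(\xi)-\Phi_I(\tilde\xi)|\le60MV.
$$

*The long intervals meet at most $m2^{-J}+2V2^{-J/2}$ blocks of level $J$.*

*Proof.* An interval with length in $[2^j,2^{j+1})$, $j\le J$, meets at most three blocks of level $j$. Changing the signs inside one such block changes its clipped sum by at most $20MK_j2^{j/2}$. The change is not amplified at higher levels. Making the changes one block at a time gives the first claim.

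A long interval of length $\ell$ meets at most $\ell2^{-J}+2$ blocks of level $J$, and there are at most $V2^{-J/2}$ long intervals. ∎

Let $\mu_J(\tau)$ be the mean of $\Phi_I$, $I\in\mathcal D_J$, when the signs are IID with mean $\tau$. By oddness, $\mu_J(0)=0$.

**Lemma 2.** *If $\tau=8M2^{-J/2}\le1$, then $\mu_J(\tau)\ge4M2^{J/2}$.*

*Proof.* Differentiating the product measure gives

$$
\mu_j'(t)=\frac12\sum_{i\in I}E\left[\Phi_I|_{\xi_i=1}-\Phi_I|_{\xi_i=-1}\right]\in[0,2^j],\qquad I\in\mathcal D_j.
$$

Let $0\le t\le\tau$ and $1\le j\le J$. The sum $\Phi_{I_1}+\Phi_{I_2}$ formed at level $j$ then has mean between $0$ and $t2^j\le8M2^{j/2}$. By T1, it deviates from its mean by more than $MK_j2^{j/2}$ with probability at most $2e^{-M^2K_j^2/2}$. Otherwise it lies at least $2$ inside the clipping limits.

As $M\ge8$, (3) shows that these probabilities add up to less than $1/2$. So, with probability at least $1/2$, reversing a given sign passes through all levels unclipped and changes the sum at level $J$ by $2$. Hence $\mu_J'(t)\ge2^J/2$, and integration over $t$ gives the result. ∎

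For $z\in[-1,1]^n$ and $0\le\tau\le1$, define

$$
G_{J,K,\tau}(z)=\sum_{I\in\mathcal D_J}\left|\Phi_I(\operatorname{sgn}(z+\tau))-\mu_J(\tau)\right|,
$$

where the sign is taken coordinatewise. Let $s(a)$ have entries $\operatorname{sgn}(x_i'a)$, and let $\circ$ denote the coordinatewise product.

**Lemma 3.** *Let $U_1,\dots,U_n$ be IID uniform on $(-1,1)$, and let $n2^{-J}\ge Ck$. With probability at least $1-\exp(-cn2^{-J})$,*

$$
G_{J,K,\tau}(s(a)\circ U)\le2n2^{-J/2}\quad\text{for all }a.\tag{7}
$$

*Proof.* Write $G$ for the function. One coordinate changes it by at most $2$. By T1, each clipped sum has variance at most $2^J$, so $EG(U)\le n2^{-J/2}$.

Put $Z_s=G(s\circ U)-EG(U)$. It has mean zero because $s\circ U$ is distributed as $U$, so T1 gives the first condition in T2.

Let $s$ and $\tilde s$ differ on the set $\Delta$, and condition on the $U_i$ outside $\Delta$. Reversing the signs of all $U_i$ in $\Delta$ interchanges $Z_s$ and $Z_{\tilde s}$. Thus $Z_s-Z_{\tilde s}$ has conditional mean zero. It is a function of $|\Delta|$ variables, each changing it by at most $4$. So T1 gives the second condition in T2.

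The vectors $s(a)$ have VC dimension at most $k$. Apply T2 with $u=cn2^{-J}$. ∎

### A.3 Proof of Theorem 1

Let $F_i$ be the distribution function of $\epsilon_i$, and put $U_i=2F_i(\epsilon_i)-1$. These are IID uniform on $(-1,1)$. By C3, almost surely $U_i$ has the sign of $\epsilon_i$, and

$$
|\epsilon_i|\ge\lambda\sigma|U_i|\ \text{ always},\qquad|\epsilon_i|\le\sigma|U_i|/\lambda\ \text{ if }|U_i|\le1-\delta/4.\tag{8}
$$

Throughout, write $v=\beta-b$ and $D(v)=\{i:|x_i'v|<\lambda\|v\|_X\}$.

*Step 1: the candidates.* Consider the following events.

(E1) At most $\delta n/2$ indices have $|U_i|>1-\delta/4$.

(E2) For every $v$, at most $\delta n/2$ indices have $|\epsilon_i+x_i'v|\le\delta\lambda\sigma/4$.

In each case the expected count is at most $\delta n/4$. By T1, T3 and $d\le cn$, each event fails with probability at most $e^{-u}/4$. We may also assume $k+1\le\delta n$.

On E1, at least $(1+\delta)n/2\ge H$ uncontaminated rows have $|\epsilon_i|\le\sigma/\lambda$. Hence $Q_0\le Q(\beta)\le\sigma/\lambda$.

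Any $H$ rows include at least $\delta n$ uncontaminated ones. By E1 and C2, at least $\delta n/4$ of these have $|\epsilon_i|\le\sigma/\lambda$ and lie outside $D(v)$. Therefore

$$
Q(b)\ge\sqrt{\delta/4}\,(\lambda\|v\|_X-\sigma/\lambda).
$$

It follows that, for some $C_1=C_1(\delta,\lambda)$,

$$
\|b-\beta\|_X\le C_1\sigma\quad\text{for every candidate }b.\tag{9}
$$

Applying E2 at the LTS estimate gives $Q_0\ge\sqrt{\delta/2}\,\delta\lambda\sigma/4$. By the choice of $L$, we have $LQ_0\ge\sigma/\lambda$. So $\beta$ is a candidate.

*Step 2: the level.* Put $\rho=\sqrt{d/n}+\operatorname{cost}(w)/n$. For a small constant $c_1\le\delta/200$, let $J_0$ be the largest integer with $2^{J_0/2}\rho\le c_1$. Put $\tau=8M2^{-J_0/2}$, so that $\tau\le C\rho$.

If $\tau>1/2$, then (9) already implies (4). So assume $\tau\le1/2$. Then $J_0\ge0$ and $n2^{-J_0}\ge d/c_1^2$. Consider two more events.

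(E3) Inequality (7) holds for all $J\le J_0$ and $K\in\mathcal K$, both at this $\tau$ and at zero.

(E4) For every $v$, $\#\{i\in D(v):|U_i|\le\tau\}\le\tau\delta n/16+n2^{-J_0/2}$.

By Lemma 3, E3 fails with probability at most $2|\mathcal K|\sum_{h\ge0}\exp(-c2^hd/c_1^2)$. This is below $e^{-u}/4$ when $c_1$ is small. The same bound holds for E4, by C2 and by T3 applied to the sets $\{(x,U):|x'v|<t,\ |U|\le\tau\}$. From now on assume E1–E4.

*Step 3: $\beta$ passes every level $J\le J_0$.* Excuse the true bursts. Their total length and cost are within the limits of A4. For every $a$, the signs in A2 are then at most $\operatorname{sgn}(s(a)\circ U)$ in each coordinate. By monotonicity and E3, the number of objecting blocks is at most

$$
\frac{2n2^{-J/2}}{M2^{J/2}}=\frac{\delta n2^{-J}}2
$$

for every $K$. So $\beta$ passes these levels. By A5, $\hat\beta$ passes level $J_0$.

*Step 4: distant candidates fail level $J=J_0$.* Let $\|v\|_X\ge8\sigma\tau/\lambda^2$. Take $a=v$, $s=s(a)$ and $D=D(v)$. Define the clean signs and a comparison sequence:

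$$
\xi_i^0=s_i\operatorname{sgn}(\epsilon_i+x_i'v),\qquad\zeta_i=\operatorname{sgn}(s_iU_i+\tau).
$$

We claim that

$$
\xi_i^0\ge\zeta_i\quad\text{unless }i\in D\text{ and }|U_i|\le\tau.\tag{10}
$$

There are three cases.

- If $s_iU_i<-\tau$, then $\zeta_i=-1$.
- If $s_iU_i>\tau$, then $s_i\epsilon_i>0$ and $s_ix_i'v\ge0$, so $\xi_i^0=1$.
- If $|U_i|\le\tau$ and $i\notin D$, then (8) gives $|\epsilon_i|\le\sigma\tau/\lambda<s_ix_i'v$, so again $\xi_i^0=1$.

Now take any excused list within the limits of A4, and join it to the list of true bursts. The joint list has total length at most $(1-2\delta)n$. By (3), there is $K\in\mathcal K$ for which its value of $V$ in Lemma 1 is at most $\delta n2^{-J/2}/50$. Use this $K$.

Let $\xi$ be the signs in A2. Let $\xi^1$ equal $\xi$ on the short intervals of the joint list, and $\xi^0$ elsewhere. Pass from $\zeta$ to $\xi^0$ and then to $\xi^1$. By E3, by (10) with E4, and by Lemma 1,

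$$
\begin{aligned}
\sum_{I\in\mathcal D_J}\{\mu_J(\tau)-\Phi_I(\xi^1)\}_+
&\le2n2^{-J/2}+2\left(\tau\delta n/16+n2^{-J/2}\right)+60MV\\
&\le3.2M\delta n2^{-J/2},
\end{aligned}
$$

where we used $M\delta=4$. By Lemma 2, a block with $\Phi_I(\xi^1)\le M2^{J/2}$ contributes at least $3M2^{J/2}$ to this sum. There are therefore at most $1.07\delta n2^{-J}$ such blocks.

By Lemma 1, the long intervals meet at most $(1-1.96\delta)n2^{-J}$ blocks. On all other blocks, $\Phi_I(\xi)=\Phi_I(\xi^1)$. As $|\mathcal D_J|\ge n2^{-J}-1$, at least $0.89\delta n2^{-J}-1$ blocks object. This exceeds $\delta n2^{-J}/2$, because $n2^{-J}\ge c_1^{-2}$. So $b$ fails level $J_0$.

Steps 3 and 4 give $\|\hat\beta-\beta\|_X<8\sigma\tau/\lambda^2\le C\sigma\rho$. The events E1–E4 involve only the clean data, so the bound holds for all contaminations at once. ∎

### A.4 Proof of Theorem 2

Take $\sigma=1$. Let $\bar J=\lceil\log_2n\rceil$ and $\bar n=2^{\bar J}$. In this section the blocks are those of $\{1,\dots,\bar n\}$. Let $z\sim N[0,I_{\bar n}]$, and write $S_I=\sum_{i\in I}z_i$ and $S=\sum_iz_i$.

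The total $S$ is the score for a shift in the mean. We first split it into local pieces that are small in mean absolute value.

**Lemma 4.** *Take any set of $R$ levels from $\{0,\dots,\bar J\}$, where $R$ is a power of two. Then $S=\sum_I\psi_I$, with the sum over all blocks of these levels. Here $\psi_I$ depends only on $(z_i)_{i\in I}$, has mean zero, and satisfies*

$$
E|\psi_I|\le\frac{C\sqrt{|I|}}{R\sqrt{\log(eR)}},\qquad E\psi_I^2\le\frac{C|I|}{R^2\log(eR)}\left(\frac{\bar n}{|I|}\right)^{1/2}.\tag{11}
$$

*Proof.* For $R=1$, take $\psi_I=S_I$. For $R\ge2$, put $t=\sqrt{\log R}$, which is of order $\sqrt{\log(eR)}$. With $\phi$ the standard normal density, let

$$
\omega(x)=\frac{\operatorname{sgn}(x)1\{|x|>t\}}{2\phi(t)}.
$$

For standard normal $Z$, Mills' inequality gives

$$
EZ\omega(Z)=1,\qquad E|\omega(Z)|\le1/t,\qquad E\omega(Z)^2\le C\sqrt R/t.
$$

Split the levels into the lowest $R/2$ and the highest $R/2$. For a block of a low level, put

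$$
\psi_I=\frac2R\sqrt{|I|}\,\omega\big(S_I/\sqrt{|I|}\big).
$$

The first bound in (11) is immediate. The second follows because $\bar n/|I|\ge2^{R/2}$ and $t\sqrt R\le C2^{R/4}$.

For a block $I$ of a high level, let $\tilde\omega(x)=\omega(x)-x$ and define the remainder

$$
e_I=S_I-\sum_{A}\psi_A=-\frac2R\sum_{A}\sqrt{|A|}\,\tilde\omega\big(S_A/\sqrt{|A|}\big),
$$

where $A$ runs over the low blocks inside $I$. Put $\psi_I=2e_I/R$. At each of the $R/2$ high levels, the $e_I$ add up to $S$ minus the sum of all low terms. So the sum of all the $\psi_I$ is $S$.

It remains to bound $Ee_I^2$. The function $\tilde\omega$ is odd and orthogonal to $x$ under the normal law. Its Hermite expansion therefore starts at degree three, and $E\tilde\omega^2\le E\omega^2$.

Disjoint blocks contribute independent terms to $e_I$. If $A\subset A_1$ have levels $j\le j_1$, their standardized sums have correlation $\varrho=2^{-(j_1-j)/2}$. The covariance of the two terms in the last sum is then at most

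$$
\sqrt{|A||A_1|}\,\varrho^3E\omega^2=|A|\,2^{-(j_1-j)}E\omega^2.
$$

Summing over blocks, and then over pairs of low levels,

$$
Ee_I^2\le\frac4{R^2}\cdot\frac{3R}2\,|I|\,E\omega^2\le\frac{C|I|}{t\sqrt R}\le\frac{C|I|}{t^2}.
$$

So $E\psi_I^2\le C|I|/(Rt)^2$ at the high levels, which gives both bounds in (11). ∎

The next lemma turns this decomposition into a contamination.

**Lemma 5.** *There is $\mu\ge0$ with $\mu\ge(c\Gamma-C\sqrt n)/n$ for which the following holds. The laws $N[0,I_n]$ and $N[\mu\mathbf1,I_n]$ can be coupled so that, with probability at least $1/2$, the two vectors agree outside $B$ intervals of lengths $\ell_1,\dots,\ell_B$.*

*Proof.* We work with $\bar n$ coordinates and discard the extra ones at the end.

*Choice of levels.* Keep only the levels with $N_j\ge(\bar J-j+1)^2$. By (5) with $r_j=\bar J-j+1$, the other levels have a value of $\Gamma$ of at most $C\sqrt n$. By (6), the value $\Gamma_1$ of the kept levels is at least $\Gamma/\sqrt2-C\sqrt n$. If no level is kept, take $\mu=0$.

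Rank the kept levels by decreasing weight. For $g\ge0$, group $g$ consists of ranks $2^g,\dots,2^{g+1}-1$. For each complete group, let $\nu_g$ be its smallest weight. Every weight in group $g+1$ is at most $\nu_g$, so

$$
\Gamma_1\le C\sum_g2^g\nu_g\sqrt{\log(e2^g)},
$$

where the sum is over complete groups. For a small absolute constant $\theta$, put

$$
\alpha_g=\theta\,2^g\nu_g\sqrt{\log(e2^g)}/\bar n,\qquad\mu=\sum_g\alpha_g.
$$

Then $\mu$ has the stated size.

Apply Lemma 4 to each complete group, and set $\Psi_I=\alpha_g\psi_I$ for the blocks of group $g$. Then $\sum_I\Psi_I=\mu S$. Write $\Psi_I^\pm$ for the positive and negative parts, which have equal means. Put $\Lambda_j=\sum_{I\in\mathcal D_j}\Psi_I^-$ and $\Lambda=\sum_j\Lambda_j$. Each $\Lambda_j$ is a sum of $\bar n2^{-j}$ independent terms. From (11) and $\nu_g\le2^{j/2}N_j$,

$$
E\Lambda_j\le C\theta N_j,\qquad\operatorname{Var}\Lambda_j\le C\theta^2N_j^2(2^j/\bar n)^{1/2}.\tag{12}
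$$

*One small step.* Let $1/\eta$ be a large integer. Given $z$, do nothing if $\eta\Lambda(z)>1$. Otherwise select at most one block, taking $I$ with probability $\eta\Psi_I^-(z)$. Redraw the coordinates in $I$ from the law with density $\Psi_I^+/E\Psi_I^+$ relative to the standard normal.

Ignoring the restriction $\eta\Lambda\le1$, this move subtracts $\eta\Psi_I^-$ from the relative density of $z$ and adds $\eta\Psi_I^+$, for each $I$. Here we use that $\Psi_I$ depends only on the coordinates in $I$. The restriction causes an $L^1$ error of at most

$$
2\eta E[\Lambda1\{\eta\Lambda>1\}]\le2\eta^2E\Lambda^2.
$$

The relative density after the move is therefore $1+\eta\mu S+O(\eta^2)$ in $L^1$, as $\eta\to0$ with everything else fixed. The relative density of $N[\eta\mu\mathbf1,I_{\bar n}]$ has the same expansion.

By maximal coupling, a further change with probability $O(\eta^2)$, which we call a repair, makes the law exactly $N[\eta\mu\mathbf1,I_{\bar n}]$. Finally subtract $\eta\mu\mathbf1$. The whole step preserves the standard normal law.

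*Iteration.* Perform $1/\eta$ steps, giving standard normal vectors $z^{(0)},\dots,z^{(1/\eta)}$. The vector $z^{(1/\eta)}+\mu\mathbf1$ has law $N[\mu\mathbf1,I_{\bar n}]$. Unless a repair occurs, it agrees with $z^{(0)}$ outside the selected blocks. The probability of any repair is $O(\eta)$, which we make less than $1/4$.

Let $Y_j$ be the number of selections at level $j$. Subtracting the conditional selection probabilities from $Y_j$ leaves a martingale with variance at most $E\Lambda_j$. These probabilities add up to at most $\eta\sum_{h<1/\eta}\Lambda_j(z^{(h)})$. This average has mean $E\Lambda_j$ and variance at most $\operatorname{Var}\Lambda_j$, whatever the dependence between the steps.

For small $\theta$ we have $E\Lambda_j\le N_j/3$. Chebyshev's inequality and (12) then give

$$
\sum_jP(Y_j>N_j)\le9\sum_j\frac{E\Lambda_j+\operatorname{Var}\Lambda_j}{N_j^2}\le C\theta\sum_{j\le\bar J}\left\{\frac1{(\bar J-j+1)^2}+\left(\frac{2^j}{\bar n}\right)^{1/2}\right\}.
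$$

This is at most $1/4$ when $\theta$ is small. If $Y_j\le N_j$ for all $j$, each selected block can be covered by its own burst. ∎

We now complete the proof of the theorem. Let $\beta_0=0$, and let $\beta_1$ have intercept $\mu$ and all other coefficients zero. Then $\|\beta_1-\beta_0\|_X=\mu$.

Under $\beta_0$, replace the responses by the second vector of Lemma 5 whenever the coupling succeeds. Under $\beta_1$, use that second vector without contamination. The two observed samples coincide with probability at least $1/2$. So, in one of the two cases, the error of $T$ is at least $\mu/2$ with probability at least $1/4$.

Without contamination, Anderson's inequality under increasingly diffuse normal priors gives

$$
\sup_\beta P\{n\|T-\beta\|_X^2\ge k/4\}\ge P(\chi_k^2\ge k/4)>1/4.
$$

The larger of $\mu/2$ and $\sqrt{k/(4n)}$ is at least a constant times $\sqrt{k/n}+\Gamma/n$. ∎

### A.5 Proof of Theorem 3

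Define $U_i$ as in §A.3, using the conditional distribution function. It is uniform and independent of $\mathcal F_{i-1}$, and (8) holds. Define $\rho$, $J_0$ and $\tau$ with the new $d$; they are non-random. Since $d\le cn$, we may assume that $n$ is large. On $\mathcal E$ we have $|x_i|\le n^{(1+q)/2}$.

We replace T2 and T3 by union bounds over fixed sets whose log-cardinality is $O(k\log n)$.

*E1 and E3.* For fixed $a$, the sign $s_i(a)$ is $\mathcal F_{i-1}$-measurable. So the variables $s_i(a)U_i$ are again IID uniform. T1 and a union bound over $\mathcal A$ give E3 for $a\in\mathcal A$. E1 is unchanged, and it gives (9) on $\mathcal E$.

*E2.* This event was used only at the LTS estimate. By (9), it is enough to consider $|v|\le C_1\sigma n^{q/2}$. Take a net of this ball with mesh $\sigma n^{-q/2-1}$. Moving to the nearest net point changes each $x_i'v$ by at most $\sigma n^{-1/2}$.

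At each net point, apply the martingale form of T1 to the number of indices with $|\epsilon_i+x_i'v|\le\delta\lambda\sigma/4+\sigma n^{-1/2}$. The conditional probabilities are at most $\delta/3$ for large $n$. A union bound gives E2 on the ball.

*E4.* Let $D(a,t)=\{i:|x_i'a|<t\}$, for $a\in\mathcal A$ and $t$ a multiple of $n^{-q/2-1}$ in $[0,n^{q/2}]$. Whether $i$ belongs to this set is known at time $i-1$. So T1 and a union bound give, with probability at least $1-e^{-u}/4$,

$$
\#\{i\in D(a,t):|U_i|\le\tau\}\le\tau|D(a,t)|+n2^{-J_0/2}\quad\text{for all }a,t.\tag{13}
$$

Steps 1 and 3 now apply as before. In Step 4, let $b$ be a candidate with $\|v\|_X\ge8\sigma\tau/\lambda^2$, and put $\hat v=v/|v|$. Choose $a\in\mathcal A$ within $n^{-q-2}$ of $\hat v$. Then $|x_i'(a-\hat v)|\le n^{-3/2}\|\hat v\|_X$ for all $i$.

Choose a grid value $t$ between $\lambda\|\hat v\|_X/2$ and $3\lambda\|\hat v\|_X/4$, and take $D=D(a,t)$. Then $D\subset D(v)$, so (13) gives the bound in E4 for this set. With $s=s(a)$, and using (9),

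$$
s_ix_i'v\ge\lambda\|v\|_X/4\ge2\sigma\tau/\lambda\ \text{ for }i\notin D,\qquad s_ix_i'v\ge-C_1\sigma n^{-3/2}\ \text{ for all }i.
$$

The first inequality gives the third case of (10). If $s_iU_i>\tau$, then (8) gives $s_i\epsilon_i\ge\lambda\sigma\tau\ge\lambda\sigma n^{-1/2}$, so the second inequality gives the second case. Thus (10) holds, and the rest of Step 4 is unchanged. ∎

### A.6 Remaining proofs

*Proposition 1.* We use Huber's two-point construction, in the form given by Chen, Gao and Ren (2018). Take $\sigma=1$ and $p=m/(4n)$. Choose $\mu$ so that the total variation distance between $N[0,1]$ and $N[\mu,1]$ is $p/(1-p)$. Then $\mu\ge p$, and

$$
f(y)=(1-p)\max\{\phi(y),\phi(y-\mu)\}
$$

is a density.

Draw the responses from $f$, independently of $X$. Let $\beta$ have zero slopes and intercept $0$ or $\mu$. For one of these two values, $\|T-\beta\|_X\ge\mu/2$ with probability at least $1/2$.

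The sample can be generated as a clean sample at that $\beta$, with each response replaced independently with probability $p$. By Markov's inequality, more than $m$ are replaced with probability at most $1/4$. Move the replaced rows to the front. This changes neither $T$ nor $\|\cdot\|_X$, and the underlying clean rows remain IID. Leaving the sample clean when the count exceeds $m$ gives the required contamination. ∎

*Proposition 2.* On E1–E4, Step 1 of §A.3 gives $c\sigma\le Q_0\le\sigma/\lambda$. For each $v$, at least $n/4$ uncontaminated rows lie outside $D(v)$, so $|X^*v|\ge\lambda\sqrt n\|v\|_X/2$. Step A6 therefore moves the estimate by at most $C\sigma\sqrt{d/n}$.

On clean normal data, $|X(\hat\beta_{\rm OLS}-\beta)|\le\sigma(\sqrt k+\sqrt{2u})$ with probability at least $1-e^{-u}$. Together with (4) for the empty list, this shows that A6 selects OLS when $C_0$ is large enough. ∎

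*Corollary 2.* Sufficiency follows from choice (c). For necessity, let $X$ consist of the intercept alone and fix $J$. Take $\lceil n^{3/4}2^{-j/2}\rceil$ bursts of length $2^j$, for each $j\le J$. For large $n$, C1 holds and

$$
\Gamma\ge cn^{3/4}(J+1)\sqrt{\log(J+2)},\qquad\sum_h\pi(\ell_h)\le2n^{3/4}(J+1)\,\pi(2^J)2^{-J/2}.
$$

Letting $n\to\infty$ in Theorem 2 gives $\pi(2^J)2^{-J/2}\ge c\sqrt{\log(J+2)}$, with $c$ independent of $J$. Monotonicity of $\pi(\ell)/\sqrt\ell$ extends this to all $\ell$. ∎
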